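\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\MB}{\mathcal{B}}
\newcommand{\Sm}{\mathsf{S}_\sigma}
\newcommand{\ep}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}

\title{The Distance from Low Inherent Bellman Error\\ to Linear Bellman Completeness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether an MDP with small inherent Bellman error must be close to one that is exactly linear Bellman complete. We show that it must, and that the distance is governed by a cube root. Every $d$-dimensional MDP with inherent Bellman error $\ep$ can be made complete by appending a constant feature and changing its features, rewards and transitions by $O(d^{5/2}\ep^{1/3})$ at each step. The exponent $1/3$ is optimal, already for $d=5$, horizon 2 and two actions, and even if the change is measured only on average over next states. The repair adds rarely visited states with large action sets. If the number of actions may not grow, the optimal exponent falls to between $1/(d+2)$ and $2/(d+2)$.

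As an application, any sample-efficient online algorithm for exactly complete MDPs with arbitrary action sets tolerates inverse-polynomial inherent Bellman error, once its input features are randomly perturbed.
\end{abstract}

\section{Introduction}

In reinforcement learning (RL) with linear function approximation, each state-action pair of a Markov decision process (MDP) has a known feature vector in $\R^d$, and values are fitted by linear functions of the features. The MDP is \emph{linear Bellman complete} if the greedy Bellman backup of every linear function is again linear. This is an infinite family of exact identities, so one usually assumes only that they hold up to an error $\ep$, called the \emph{inherent Bellman error} \cite{MS08,ZLKB20}.

The cost of this error depends on the task. Online, the suboptimality of the learned policy is linear in $\ep$ \cite{ZLKB20}. Golowich and Moitra \cite{GM24a} proved that offline, when competing with any policy covered by the data, the optimal dependence is $\sqrt\ep$.

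\paragraph{Misspecification as a residual or as a distance.}
For linear MDPs, misspecification is defined as the distance to a well-specified model \cite{JYWJ20}. The inherent Bellman error is instead the residual in a system of equations, and a small residual need not mean that a solution is nearby. One direction is easy: under the usual boundedness assumptions, perturbing a complete MDP by $\delta$ creates inherent Bellman error $O(\delta)$. The hard instances of \cite{GM24a} arise in this way, by moving features of a complete MDP by $O(\ep)$. We study the converse: \emph{is every MDP with low inherent Bellman error a perturbation of a linear Bellman complete MDP, and if so, how large must the perturbation be?}

\subsection{Main results}

A \emph{$\delta$-perturbation} of $M$ may split states into copies, move features and rewards by $\delta$, and redirect probability $\delta$ of each transition, possibly to new states (Definition~\ref{def:pert}). Our lower bounds use a much weaker requirement, $\dist(M,M')\le\delta$, which compares only one transition at a time and only in expectation (Definition~\ref{def:dist}).

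\begin{theorem}[Informal version of Theorem~\ref{thm:ub}, part 1]\label{thm:ub-inf}
Every $d$-dimensional MDP with inherent Bellman error $\ep$ has an $O(d^{5/2}\ep^{1/3})$-perturbation which is linear Bellman complete in dimension $d+1$.
\end{theorem}

The bound does not depend on the horizon or on the numbers of states and actions. In view of \cite{GM24a} one might expect the right exponent to be $1/2$. Our second result shows that it is $1/3$.

\begin{theorem}[Informal version of Theorem~\ref{thm:lb}]\label{thm:lb-inf}
There is an MDP with $d=5$, horizon 2, two actions and inherent Bellman error $\ep$ whose distance from every complete MDP of constant dimension is $\Omega(\ep^{1/3})$. Every complete MDP within distance $O(\sqrt\ep)$ of it has dimension $\Omega(\ep^{-1/3})$.
\end{theorem}

So the online loss $\ep$, the offline loss $\ep^{1/2}$ and the distance to completeness $\ep^{1/3}$ are three different scales. In particular, the algorithm of \cite{GM24a} can lose polynomially less than the distance to the nearest well-specified model.

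The new states in Theorem~\ref{thm:ub-inf} have infinitely many actions. With a bounded number of actions, no exponent independent of $d$ is possible.

\begin{theorem}[Informal version of Theorem~\ref{thm:ub}, part 2, and Theorem~\ref{thm:few}]\label{thm:few-inf}
Fix $d\ge3$. Without increasing the number of actions, an $O(\ep^{1/(d+2)})$-perturbation suffices to reach a complete MDP. With any constant number of actions, distance $\widetilde\Omega(\ep^{2/(d+2)})$ can be necessary.
\end{theorem}

\paragraph{An algorithmic consequence.}
The repaired MDP depends on the unknown transitions, but a learner can simulate it up to total variation $O(d^{5/2}\ep^{1/3})$ per step, by multiplying the features by random matrices. Hence any algorithm which learns complete MDPs with arbitrary action sets from $T$ episodes of length $H$ also succeeds when $\ep\le1/\mathrm{poly}(d,H,T)$, with an additional loss of $O(H^2d^{5/2}\ep^{1/3})$ (Corollary~\ref{cor:red}). Its analysis need not be robust in any way.

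\paragraph{Relation to prior work.}
Existing results on inherent Bellman error bound the loss of a learner. We know of no earlier bound on the distance to completeness, or of a proof that this distance tends to zero with $\ep$. The closest work is \cite{GM24a}, from which we take the idea of smoothing the residual of a backup relative to a barycentric spanner. We also use classical tools from convex geometry and harmonic analysis, credited in Appendix~\ref{sec:related}. We leave open the optimal exponent for $d=2,3$, and the factor of two between the exponents in Theorem~\ref{thm:few-inf}.

\subsection{Overview of techniques}

\paragraph{Proof idea of the upper bound.}
As a function of the parameter $w$, the backup at a pair $(x,a)$ is convex. It differs from a function linear in the features of $(x,a)$ by a residual $R(w)$ of size $\ep$. We would like to cancel $R$ by moving, with a small probability $\lambda$, to a state whose value function is $\|w\|-R(w)/\lambda$. Such a state exists only if this function is convex, so we need to control the \emph{second} derivatives of $R$. Perturbing the features at random by $\sigma$ smooths $R$ and bounds these derivatives by $\ep/\sigma^2$. The total change is $\sigma+\ep/\sigma^2$, which gives the cube root. The argument of \cite{GM24a} needs only first derivatives and balances $\sigma$ against $\ep/\sigma$. To stop corrections from compounding over time, we place the features of the new states in a simplex on which exactly linear transitions are available.

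\paragraph{Proof idea of the lower bound.}
The value function of a two-action state is linear on either side of a hyperplane, which we call its kink. Take about $k$ parallel kinks at spacing $1/k$. The averages over the even and the odd kinks differ by a zigzag of height $k^{-2}$. We superpose $k^2$ such families in different directions, with Rudin--Shapiro signs, so that the average zigzag has height only $k^{-3}$. The main step is to show that a repair cannot exploit this cancellation and still costs $1/k$. A repaired state may have any convex value function. But if this function is close to one with a single kink, then it has little curvature along the kink, and little curvature across it except nearby. We turn these two facts into a bound on its correlation with the zigzags, one dyadic range of directions at a time.

\paragraph{Organization of the paper.}
Section~\ref{sec:prelim} gives definitions. Section~\ref{sec:struct} shows how to cancel a smoothed residual, and Section~\ref{sec:ub} uses this to build the repaired MDP. Section~\ref{sec:lb} proves the lower bounds.

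\section{Preliminaries}\label{sec:prelim}

An MDP of horizon $H$ and dimension $d$ has a state space for each step $h\in[H]$, an initial distribution, transition kernels $P_h$, mean rewards $r_h\in[-1,1]$, and bounded features $\phi_h(x,a)\in\R^d$. Action sets may depend on the state. We allow standard Borel state spaces, and assume that the set $\Phi_h(x)$ of features available at $x$ is compact and depends measurably on $x$.

An MDP is \emph{normalized} if it is finite and, at each step, its features have Euclidean norm $\|\phi_h\|\le1$ and span $\R^d$. The conditions on the features follow from the boundedness assumption of \cite{GM24a}. The MDP to be repaired is always normalized, while the repaired MDP may be infinite. The letters $C,c$ denote positive absolute constants, and $C_d$ a constant depending only on $d$.

We call $f:\R^d\to\R$ \emph{homogeneous} if $f(tw)=tf(w)$ for $t\ge0$. We write $\|f\|_{C^s}$ for the maximum absolute value on the unit sphere of its partial derivatives of order at most $s$. For a nonempty compact set $Z\subset\R^d$, let $V_Z(w):=\max_{u\in Z}\ip uw$. These are exactly the convex homogeneous functions, and $\|V_Z-V_{Z'}\|_{C^0}$ is the Hausdorff distance between the convex hulls of $Z$ and $Z'$.

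\subsection{Inherent Bellman error}

Let $\MB_h:=\{w:|\ip{\phi_h(x,a)}w|\le1\text{ for all }x,a\}$. For a pair $(x,a)$ at step $h<H$, define
\[
F_{x,a}(w):=\E_{x^+\sim P_h(x,a)}\big[V_{\Phi_{h+1}(x^+)}(w)\big].
\]

\begin{definition}\label{def:ibe}
An MDP has \emph{inherent Bellman error at most $\ep$} if there are maps $\mathcal T_h:\MB_{h+1}\to\MB_h$ for $h<H$, and vectors $\theta_h\in\MB_h$ for $h\le H$, such that for all pairs $(x,a)$ at step $h$ and all $w\in\MB_{h+1}$,
\[
|F_{x,a}(w)-\ip{\phi_h(x,a)}{\mathcal T_hw}|\le\ep,\qquad |r_h(x,a)-\ip{\phi_h(x,a)}{\theta_h}|\le\ep .
\]
It is \emph{linear Bellman complete}, or simply \emph{complete}, if this holds with $\ep=0$.
\end{definition}

This is the form used in the proofs of \cite{GM24a}. It follows from their Assumption 2.1, and for zero rewards the two agree up to a factor of 2.

\subsection{Two notions of closeness}

Let $M$ be normalized of dimension $d$, and let $M'$ have the same horizon and dimension $D\ge d$. We write $\bar\phi'_h$ and $\bar\Phi'_h$ for the projections of the features of $M'$ to the first $d$ coordinates.

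\begin{definition}[Perturbation]\label{def:pert}
$M'$ is a \emph{$\delta$-perturbation} of $M$ if $\|\bar\phi_h'\|\le2$ and each state of $M'$ can be labeled either as \emph{auxiliary} or as a \emph{copy} of a state of $M$ at the same step, so that the following hold. Every state of $M$ has a copy, and the label of the initial state has the initial distribution of $M$. Each copy $x'$ of $x$ has the same actions as $x$. For each such action $a$,
\[
\|\bar\phi'_h(x',a)-\phi_h(x,a)\|\le\delta,\qquad |r_h'(x',a)-r_h(x,a)|\le\delta,
\]
and the law of the label of the next state is within total variation $\delta$ of $P_h(x,a)$.
\end{definition}

\begin{definition}[One-step distance]\label{def:dist}
$\dist(M,M')$ is the infimum of all $\delta$ with the following property. For each pair of $M$, at any step $h$, there is a pair of $M'$ at step $h$ whose projected feature and reward are within $\delta$ of its own and, if $h<H$, the two next states $X,X'$ can be coupled so that
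\[
\E\,\big\|V_{\Phi_{h+1}(X)}-V_{\bar\Phi'_{h+1}(X')}\big\|_{C^0}\le\delta .
\]
\end{definition}

A $\delta$-perturbation has $\dist(M,M')\le4\delta$. Indeed, with probability at least $1-\delta$ the state $X'$ is a copy of $X$, and otherwise the norm above is at most 3.

\subsection{Smoothing}

Let $z\in\R^d$ have density $\kappa(z)\propto(1-\|z\|^2)_+^{\ell}$, where $\ell:=d+3$, and let $O$ be an independent uniformly random orthogonal matrix. For $\sigma\in(0,1/2]$, define
\begin{equation}\label{eq:smooth}
G:=I+\sigma\|z\|\,O,\qquad \Sm f(w):=\E f(G^\top w)=\E f(w+\sigma\|w\|z).
\end{equation}
We always have $\|G-I\|_{\mathrm{op}}\le\sigma$. The operator $\Sm$ preserves homogeneity and evenness, and fixes linear functions.

\section{Smoothed Bellman Residuals: Structural Properties}\label{sec:struct}

In this section we show that a small homogeneous function, once smoothed, can be cancelled by a small mass of states. The cancellation is up to one fixed function, which the constant feature will absorb. Let $\Delta:=\mathrm{conv}\{0,e_1,\dots,e_d\}$. It contains the ball of radius $1/(2d)$ around $o:=(1,\dots,1)/(2d)$.

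\begin{lemma}\label{lem:absorb}
Let $\sigma\in(0,1/2]$ and $\eta>0$. To each continuous homogeneous $R$ with $\|R\|_{C^0}\le\eta$ one can assign a nonnegative measure $\nu_R$ on compact subsets of $\Delta$, of total mass at most $\lambda$, so that the function
\begin{equation}\label{eq:absorb}
U:=\Sm R+\int V_Z\,d\nu_R(Z)
\end{equation}
does not depend on $R$. This can be done in either of the following ways.
\begin{enumerate}
\item With $\lambda=Cd^3\eta/\sigma^2$.
\item With $\lambda=C_d\,\eta/\sigma^{d+1}$, using only sets of at most three points. If $R$ ranges only over sums of an even and a linear function, then sets of at most two points suffice.
\end{enumerate}
\end{lemma}

The proof uses two lemmas, which are proved afterwards.

\begin{lemma}\label{lem:deriv}
For $R$ as above, $\|\Sm R\|_{C^0}\le2\eta$ and $\|\Sm R\|_{C^{d+1}}\le C_d\,\eta/\sigma^{d+1}$. Moreover $\|\nabla^2\Sm R(w)\|_{\mathrm{op}}\le Cd^2\eta/\sigma^2$ whenever $\|w\|=1$.
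\end{lemma}

\begin{lemma}\label{lem:tri}
There is a finite measure $\nu$ on subsets of $\Delta$ with at most three points, depending only on $d$, such that every homogeneous $f$ which is $C^{d+1}$ away from $0$ equals $\int V_Z\,d\mu(Z)$ for a signed measure with $|\mu|\le\|f\|_{C^{d+1}}\,\nu$. For sums of an even and a linear function, the same holds with at most two points.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:absorb}]
For the first part, let $\varphi(w):=\|w\|/(4d)-\Sm R(w)/\lambda$. If the constant in $\lambda$ is large enough, Lemma~\ref{lem:deriv} bounds both the value and the Hessian of $\Sm R/\lambda$ by $1/(4d)$ on the unit sphere. Thus $0\le\varphi(w)\le\|w\|/(2d)$. At a unit vector $w$, the Hessian of any homogeneous function annihilates $w$, and the Hessian of the norm is the projection onto $w^\perp$. Hence $\nabla^2\varphi\succeq0$ away from $0$, and $\varphi$ is convex on lines that avoid the origin. On lines through the origin it is convex because it is nonnegative and homogeneous. So $\varphi=V_{Z_R}$ for a compact convex set $Z_R$ in the ball of radius $1/(2d)$. Let $\nu_R$ put mass $\lambda$ on $o+Z_R\subseteq\Delta$. Then $U(w)=\lambda\ip ow+\lambda\|w\|/(4d)$.

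For the second part, Lemmas~\ref{lem:deriv} and~\ref{lem:tri} give $\Sm R=\int V_Z\,d\mu_R$ with $|\mu_R|\le\nu_0:=C_d\,\eta\sigma^{-d-1}\nu$. Take $\nu_R:=\nu_0-\mu_R$. Then $0\le\nu_R\le2\nu_0$ and $U=\int V_Z\,d\nu_0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:deriv}]
We have $\Sm R(w)=\int R(v)K_w(v)\,dv$, where $K_w(v):=(\sigma\|w\|)^{-d}\kappa\big(\frac{v-w}{\sigma\|w\|}\big)$. Let $\|w\|=1$. Then $K_w$ is supported on a ball of radius $\sigma$, on which $|R|\le2\eta$. Its derivatives in $w$ of order $j\le d+1$ are at most $C_d\,\sigma^{-d-j}$, since $\kappa$ is $C^{d+2}$. This proves the first two bounds.

For the Hessian it suffices to consider unit directions $e\perp w$. With $z:=(v-w)/\sigma$,
\[
K_{w+te}(v)=\kappa(0)\,\sigma^{-d}(1+t^2)^{-d/2-\ell}\,q(t)_+^{\ell},\qquad q(t):=1+t^2-\|z-te/\sigma\|^2 .
\]
For $\|z\|<1$ we have $|q'(0)|\le2/\sigma$ and $|q''(0)|\le2/\sigma^2$. So the second derivative at $t=0$ is at most $Cd^2\sigma^{-2}(1-\|z\|^2)^{-2}K_w(v)$ in absolute value. Under $\kappa$, the variable $1-\|z\|^2$ has law $\mathrm{Beta}(\ell+1,d/2)$, and therefore
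\[
\E(1-\|z\|^2)^{-2}=\frac{(\ell+d/2)(\ell+d/2-1)}{\ell(\ell-1)}\le3 .
\]
Integrating over $v$ gives the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tri}]
Fix a smooth partition of unity on the sphere subordinate to the $2d$ caps $\{\pm w_j>1/(2\sqrt d)\}$. By symmetry it suffices to treat a function $f$ supported in the cone over the cap $\{w_1>1/(2\sqrt d)\}$. Write $w=(w_1,w')$ and $\tilde f(y):=f(1,y)$, so that $\tilde f$ vanishes for $\|y\|\ge2\sqrt d$. If $d-1$ is even, multiply $\tilde f$ by a fixed smooth function of one new variable, equal to 1 at 0 and supported in $[-1,1]$, and pad $w'$ with a zero. Now $\tilde f$ is a function on $\R^n$ with $n\le d$ odd, supported in the ball of radius $\rho:=2\sqrt d+1$.

The Radon inversion formula in odd dimension \cite{Hel11} states that
\[
\tilde f(y)=\int_{S^{n-1}}g_\omega(\ip\omega y)\,d\omega,\qquad g_\omega(b):=c_n\,\partial_b^{\,n-1}\int_{\ip\omega y=b}\tilde f ,
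\]
for a constant $c_n$. It follows from Fourier inversion in polar coordinates, and so holds for all $\tilde f\in C_c^{n+1}$. Each $g_\omega$ is supported in $[-\rho,\rho]$, and $|g_\omega''|\le C_d\|f\|_{C^{d+1}}$. In particular,
\[
\int g_\omega''(b)\,db=\int b\,g_\omega''(b)\,db=0,\qquad \int(t-b)_+\,g''_\omega(b)\,db=g_\omega(t).
\]
For $|b|\le\rho$ let $Y_{\omega,b}$ be the set of at most three points with
\[
V_{Y_{\omega,b}}(w)=\max\{\ip\omega{w'},\ bw_1,\ -\rho w_1\}.
\]
For $w_1>0$ this equals $bw_1+w_1(\ip\omega{w'}/w_1-b)_+$. For $w_1\le0$ it does not depend on $b$. In both cases we obtain
\[
f(w)=\iint V_{Y_{\omega,b}}(w)\,g_\omega''(b)\,db\,d\omega .
\]
The weights have total mass zero, so translating all the sets by one vector does not change the integral. We may therefore replace each $Y$ by $o+Y/(2d\rho)\subseteq\Delta$ and multiply the weights by $2d\rho$. This proves the first claim.

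For the second, if $Y=\{v_1,v_2,v_3\}$ then $V_Y(w)+V_Y(-w)=\sum_{i<j}V_{\{\pm(v_i-v_j)/2\}}(w)$. So the even part of $f$ has a representation by two-point sets, again with total mass zero, and we move these sets into $\Delta$ as before. The linear part is a combination of $V_{\{e_1\}},\dots,V_{\{e_d\}}$ with coefficients at most $\|f\|_{C^0}$ in absolute value.
\end{proof}

\section{The repaired MDP}\label{sec:ub}

\begin{theorem}\label{thm:ub}
Let $M$ be a normalized MDP of dimension $d$ with inherent Bellman error at most $\ep\in(0,1]$. Suppose it has at most $A$ actions per state, where $A\ge2$.
\begin{enumerate}
\item $M$ has a $Cd^{5/2}\ep^{1/3}$-perturbation of dimension $d+1$ which is complete.
\item $M$ has a $C_d\,\ep^{1/(d+2)}$-perturbation of dimension $d+1$ which is complete and has at most $A$ actions per state.
\end{enumerate}
In both cases the additional feature is the constant 1.
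\end{theorem}

\subsection{Construction and analysis}

\begin{proof}[Proof of Theorem~\ref{thm:ub}]
At each step $h$, choose $d$ pairs $(x_j,a_j)$ whose features have the largest absolute determinant, and use these features as a basis. By Cramer's rule they form a barycentric spanner \cite{AK08}: the coordinate vector $u(x,a)$ of every $\phi_h(x,a)$ lies in $[-1,1]^d$. Definition~\ref{def:ibe} is invariant under changes of basis, so we work in these coordinates. A vector with coordinates $v$ has original Euclidean norm at most $\|v\|_1$.

For a pair at step $h<H$, define the residual
\[
R_{x,a}:=F_{x,a}-\sum_{j=1}^du_j(x,a)\,F_{x_j,a_j}.
\]
Applying Definition~\ref{def:ibe} to the $d+1$ pairs involved gives $|R_{x,a}|\le(d+1)\ep$ on $\MB_{h+1}$. This set contains the ball of radius $d^{-1/2}$, so $\|R_{x,a}\|_{C^0}\le\eta:=2d^{3/2}\ep$. If $A=2$, each $R_{x,a}$ is the sum of an even and a linear function, because this holds for $V_Z$ whenever $|Z|\le2$.

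\paragraph{Parameters.}
Let $\sigma:=d\ep^{1/3}$ in part 1 and $\sigma:=\ep^{1/(d+2)}$ in part 2. Let $\lambda$ be as in the corresponding part of Lemma~\ref{lem:absorb}, and set
\[
\tau:=\sigma\sqrt d,\qquad p:=2d\tau+\lambda .
\]
Then $p\le Cd^{5/2}\ep^{1/3}$ in part 1 and $p\le C_d\,\ep^{1/(d+2)}$ in part 2. We construct a complete $(\ep+3p)$-perturbation. If $p>1$, it suffices to replace all features by $(0,\dots,0,1)$ and all rewards by 0. So assume $p\le1$, which implies $\sigma\le1/2$.

\paragraph{States and features.}
The copies of $x$ are the pairs $(x,G)$ with $\|G-I\|_{\mathrm{op}}\le\sigma$. Action $a$ at $(x,G)$ has feature $(u',1)$, where $u':=Gu(x,a)$. At every step, the auxiliary states are the nonempty compact sets $Z\subseteq\Delta$, with $|Z|\le\min\{A,3\}$ in part 2. The actions at $Z$ are its points, and action $u'\in Z$ has feature $(u',1)$. The initial state is $(x,G)$, where $x$ is initial in $M$ and $G$ is drawn independently as in \eqref{eq:smooth}.

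\paragraph{Transitions and rewards.}
Let $\widetilde P_{x,a}$ be the law of $(x^+,G)$, where $x^+\sim P_h(x,a)$ and $G$ is a fresh draw. The transition from a copy of $(x,a)$ with feature $(u',1)$ is
\begin{equation}\label{eq:copy}
(1-p)\Big[\widetilde P_{x,a}+\sum_j\big(\tau+u_j'-u_j(x,a)\big)\widetilde P_{x_j,a_j}+\nu_{R_{x,a}}\Big].
\end{equation}
The transition from an auxiliary pair with feature $(u',1)$ is
\begin{equation}\label{eq:aux}
(1-p)\Big[\sum_j(\tau+u'_j)\widetilde P_{x_j,a_j}+\nu_{\mathbf 0}\Big],
\end{equation}
where $\mathbf 0$ is the zero function. In both cases the remaining probability goes to the auxiliary state $\{0\}$. These are valid distributions. For a copy we have $\|u'-u(x,a)\|\le\tau$, and for an auxiliary pair we have $u'\in\Delta$. So all the weights are nonnegative, and each bracket has mass at most $1+p$. The reward of any pair with feature $(u',1)$ is $(1-p)\ip{u'}{\theta_h}$.

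\paragraph{Verifying completeness.}
The rewards are linear. Fix a parameter $(w,w_0)\in\R^{d+1}$ at step $h+1$. The constant feature adds $w_0$ to the value of every state. Apart from this term, the state $\{0\}$ has value zero, and by \eqref{eq:smooth} the expected value under $\widetilde P_{x,a}$ is
\[
\Sm F_{x,a}(w)=\Sm R_{x,a}(w)+\sum_ju_j(x,a)\,\Sm F_{x_j,a_j}(w).
\]
By \eqref{eq:absorb}, both \eqref{eq:copy} and \eqref{eq:aux} therefore give the backup
\[
w_0+(1-p)\Big[\sum_j(\tau+u_j')\,\Sm F_{x_j,a_j}(w)+U(w)\Big].
\]
This is one linear function of $(u',1)$, as required. It is an average of values at step $h+1$, so it is bounded by 1 whenever they are.

\paragraph{Verifying closeness.}
For a copy of $(x,a)$, we have $\|u'-u(x,a)\|_1\le\sigma d\le p$. So in the original coordinates its projected feature moves by at most $p$ and has norm at most 2. Auxiliary projected features have norm at most 1. Since $\theta_h\in\MB_h$, its entries are at most 1 in absolute value. Hence $|\ip{u'}{\theta_h}|\le1+p$ at every pair, all rewards lie in $[-1,1]$, and the reward of a copy changes by at most $\ep+3p$. Finally, \eqref{eq:copy} dominates $(1-p)\widetilde P_{x,a}$, so the transition is within total variation $p$ of $\widetilde P_{x,a}$.
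\end{proof}

\subsection{A black-box reduction}

In the online setting the learner knows the features and interacts with the MDP in episodes. We take rewards to be observed as $\pm1$ variables with mean $r_h$. Any observation in $[-1,1]$ can be rounded to this form.

\begin{corollary}\label{cor:red}
Let $M$ be as in Theorem~\ref{thm:ub}, with each $\MB_h$ of radius at most $B$, and let $\delta:=Cd^{5/2}\ep^{1/3}$. Consider the class of complete MDPs of horizon $H$ and dimension $d+1$, with features of norm at most 3 and sets $\MB_h$ of radius at most $2dB+1$. Suppose that on this class an algorithm $\mathfrak A$ returns a $\zeta$-optimal policy with probability $1-\beta$, using $T$ episodes. Then one run of $\mathfrak A$, using $T$ episodes of $M$, gives a $(\zeta+8H^2\delta)$-optimal policy for $M$ with probability at least $1-\beta-2TH\delta$. The reduction needs only $\ep$ and a barycentric spanner of the features at each step.
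\end{corollary}

\begin{proof}
We may assume $\delta<1$. Let $M'$ be the MDP constructed for part 1, which works with any barycentric spanner. Its states and features do not depend on the transitions of $M$. Its auxiliary states have the features $(0,1)$ and $(\phi_h(x_j,a_j),1)$. So any $(w,w_0)$ in its set $\MB'_h$ has $|w_0|\le1$ and $w\in2d\,\MB_h$, and $M'$ belongs to the class.

Whenever $M$ is in state $x$, draw a fresh $G$, show $(x,G)$ to $\mathfrak A$, and play the action it chooses. At each step, the law of the reward and next state in this simulation is within total variation $2\delta$ of the law in $M'$. The two runs can thus be coupled to agree with probability at least $1-2TH\delta$. Likewise, the values of any policy in $M'$ and in the simulation differ by at most $2H\cdot2H\delta$. A policy for the simulation is a randomized policy for $M$, and these two environments have the same optimal value.
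\end{proof}

\section{Lower bounds}\label{sec:lb}

In both theorems below, $M$ is normalized and has horizon 2, two actions, zero rewards, and $\MB_h\subseteq[-1,1]^d$.

\begin{theorem}\label{thm:lb}
For every $\ep\in(0,1)$ there is such an $M$, of dimension $d=5$ and with inherent Bellman error at most $\ep$, for which every complete $M'$ of dimension $D\le\ep^{-2/3}/2$ satisfies
\[
\dist(M,M')\ge c\,\ep^{1/3}/\sqrt D .
\]
\end{theorem}

\begin{theorem}\label{thm:few}
Fix $D\ge d\ge3$ and $A\ge2$. There is $c'>0$ so that the following holds for all sufficiently small $\ep$. There is such an $M$, of dimension $d$ and with inherent Bellman error at most $\ep$, for which every complete $M'$ of dimension $D$ with at most $A$ actions per state satisfies
\[
\dist(M,M')\ge c'\,\ep^{2/(d+2)}/\log(1/\ep).
\]
\end{theorem}

\subsection{Construction of the family}

An instance is specified by an integer $k\ge2$, a set of frequencies $\Xi\subseteq\{k\}\times\{0,\dots,k-1\}^{d-2}$, and sign vectors $s^1,\dots,s^N\in\{\pm1\}^\Xi$. Set $s^0:=0$ and $L:=2dk$. Let $J:=J_1+J_2$, where $J_1$ and $J_2$ are independent and uniform on $\{-2L,\dots,2L-1\}$ and $\{-L,\dots,L-1\}$ respectively. Since $\E(-1)^{J_1}=\E(-1)^{J_2}=0$,
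\begin{equation}\label{eq:moments}
\E[(-1)^J]=\E[(-1)^JJ]=0 .
\end{equation}

\paragraph{Feature vectors and transitions.}
\begin{itemize}
\item At step 2 there is a state $\mathfrak t_{\xi,j}$ for each $\xi\in\Xi$ and each value $j$ of $J$. Its two features are $0$ and $(\xi,-j)/(4L)$.
\item At step 1 there are states $\mathfrak s_0,\dots,\mathfrak s_N$. Both actions at $\mathfrak s_i$ have feature $e_1$ and lead to $\mathfrak t_{\xi,j}$ with probability $\Pr(J=j)\,(1+(-1)^js^i_\xi)/|\Xi|$.
\item To ensure $\MB_h\subseteq[-1,1]^d$, we add states with a single feature vector: $0,e_1,\dots,e_d$ at step 2, and $e_2,\dots,e_d$ at step 1. The latter lead to the state with feature $0$.
\end{itemize}
The initial distribution is uniform, and all features have norm at most 1. Write $F_i$ for the backup function of $\mathfrak s_i$.

\paragraph{Test functionals.}
Let $\chi$ be the convolution of the uniform density on $[-1,1]^{d-1}$ with a fixed smooth probability density supported in that cube. Then $\chi$ is smooth and supported in $[-2,2]^{d-1}$. Integrating a $2\mathbb Z^{d-1}$-periodic function against $\chi$ gives its mean. Define
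\[
\Psi_i(y):=\sum_{\xi\in\Xi}s^i_\xi\,e^{\ii\pi\ip\xi y},\qquad
\Lambda_i(f):=\mathrm{Re}\int_{\R^{d-1}}f(y,1)\,\chi(y)\,\Psi_i(y)\,dy .
\]

\begin{lemma}\label{lem:family}
The inherent Bellman error is at most $\max_i\|\Psi_i\|_\infty/(20L^2|\Xi|)$. Moreover, with $\gamma:=1/(16\pi^2L^2)$,
\begin{equation}\label{eq:signal}
\Lambda_{i'}(F_i-F_0)=-\gamma\,\ip{s^i}{s^{i'}}/|\Xi| .
\end{equation}
\end{lemma}

\begin{proof}
Let $W(t):=\E[(-1)^J(t-J)_+]$. Then
\begin{equation}\label{eq:diff}
(F_i-F_0)(y,1)=\frac1{4L|\Xi|}\sum_\xi s^i_\xi\,W(\ip\xi y).
\end{equation}
We have $W=g_1*g_2$, where $g_a(t):=\E[(-1)^{J_a}\mathbf 1\{t>J_a\}]$. Let $E:=(0,1]+2\mathbb Z$. Then $g_1$ is $1/(4L)$ times the indicator of $E\cap[-2L,2L]$, and $g_2$ is $1/(2L)$ times the indicator of $E\cap[-L,L]$.

By Cauchy--Schwarz and Plancherel, $W(t)=\int e^{\ii\omega t}\,d\mu(\omega)$ for a complex measure of total variation at most $\|g_1\|_2\|g_2\|_2\le1/(5L)$. So \eqref{eq:diff} is at most $\|\Psi_i\|_\infty/(20L^2|\Xi|)$ in absolute value, for all $y$. The function $F_i-F_0$ is continuous and homogeneous, and it is even by \eqref{eq:moments}. Hence the same bound holds at every $w$ with $|w_d|\le1$, and so on $\MB_2$. Taking $\mathcal T_1w:=F_0(w)e_1$ proves the first claim.

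For $|t|\le L$, computing the convolution gives
\[
W(t)=\frac1{8L}\min_{n\in\mathbb Z}|t-2n|=\frac1{8L}\Big(\frac12-\frac4{\pi^2}\sum_{l=1,3,5,\dots}\frac{\cos(\pi lt)}{l^2}\Big).
\]
On the support of $\chi$ we have $|\ip\xi y|\le L$. All frequencies have first coordinate $k$, so $l\xi=\pm\xi'$ only if $l=1$ and $\xi=\xi'$. Thus
\[
\int W(\ip\xi y)\cos(\pi\ip{\xi'}y)\,\chi(y)\,dy=-\frac{\mathbf 1\{\xi=\xi'\}}{4\pi^2L},
\]
and \eqref{eq:signal} follows from \eqref{eq:diff}.
\end{proof}

The next lemma reduces both theorems to a stability property of the $\Lambda_i$.

\begin{lemma}\label{lem:rank}
Let $M'$ be complete of dimension $D\le N/2$, and suppose that $|\ip{s^i}{s^{i'}}|\le|\Xi|/(4\sqrt D)$ for $i\ne i'$. Suppose that for some $\alpha,\beta\ge0$,
\begin{equation}\label{eq:stable}
|\Lambda_i(g-f)|\le\alpha\|g-f\|_{C^0}+\beta
\end{equation}
for all $i$, all $f=V_{\Phi_2(\mathfrak t_{\xi,j})}$, and all $g=V_{\bar\Phi'_2(x')}$. Then $\alpha\dist(M,M')+\beta\ge\gamma/(8\sqrt D)$.
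\end{lemma}

\begin{proof}
Let $\delta>\dist(M,M')$. For $0\le i\le2D$, take the pair of $M'$ matched with an action at $\mathfrak s_i$. Let $F_i'$ be its backup function, restricted to parameters supported on the first $d$ coordinates. Taking expectations in \eqref{eq:stable} under the coupling of Definition~\ref{def:dist} gives $|\Lambda_{i'}(F_i'-F_i)|\le\alpha\delta+\beta$.

By completeness, the $F_i'$ span a space of dimension at most $D$. So the $2D\times2D$ matrix $Q_{ii'}:=-\Lambda_{i'}(F_i'-F_0')/\gamma$ has rank at most $D$. On its kernel $I-Q$ acts as the identity, which gives $\|I-Q\|_F^2\ge D$. Hence some entry of $I-Q$ has absolute value at least $1/(2\sqrt D)$. By \eqref{eq:signal}, every entry has absolute value at most $1/(4\sqrt D)+2(\alpha\delta+\beta)/\gamma$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lb}}

Let $m$ be the least power of two with $m^{-9}\le\ep$. Let $k:=m^3$, so that $\ep^{-1/3}\le k\le8\ep^{-1/3}$. Take
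\[
\Xi:=\big\{(k,mn):n\in\{0,\dots,m^2-1\}^3\big\},\qquad N:=|\Xi|=k^2 .
\]
The $s^i$ are the threefold tensor products of the $m^2$ vectors given by Lemma~\ref{lem:rs}. They are pairwise orthogonal, and $\|\Psi_i\|_\infty\le(10m)^3$. Since $L=10k$, Lemma~\ref{lem:family} bounds the inherent Bellman error by $k^{-3}\le\ep$. The main step is the following estimate, which improves on the trivial bound by a factor of $k^2$.

\begin{lemma}\label{lem:main}
Let $f=V_{\Phi_2(\mathfrak t_{\xi^0,j})}$ for some state $\mathfrak t_{\xi^0,j}$, and let $g$ be any convex homogeneous function. Then $|\Lambda_i(g-f)|\le C\|g-f\|_{C^0}/k$ for all $i$.
\end{lemma}

Given this, Lemma~\ref{lem:rank} applies with $\alpha=C/k$ and $\beta=0$, because $D\le k^2/2$. It gives $\dist(M,M')\ge c/(k\sqrt D)$, which proves Theorem~\ref{thm:lb}.

\begin{proof}[Proof of Lemma~\ref{lem:main}]
Write $\delta:=\|g-f\|_{C^0}$, $u(y):=(g-f)(y,1)$ and $\xi^0=(k,mn^0)$. Index $s:=s^i$ by $n$. We use the coordinates
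\[
t:=(\ip{\xi^0}y-j)/k,\qquad z:=(y_2,y_3,y_4).
\]
This change of variables has Jacobian 1, and both it and its inverse have coefficients bounded by an absolute constant. So in the new coordinates $\chi$ is supported in a box $[-C_0,C_0]^4$ with $C_0\ge2$ absolute, its derivatives of order at most two are bounded by $C$, and $|u|\le C\delta$ on $[-C_0-1,C_0+1]^4$. Since $f(y,1)$ is a multiple of $t_+$, we have:
\begin{enumerate}
\item[(a)] for each $t$, the function $u$ is convex in $z$;
\item[(b)] for each $z$, the function $u$ is convex in $t$ on each of $(-\infty,0]$ and $[0,\infty)$.
\end{enumerate}
For a set $K$ of indices, define
\[
\Psi_K(z):=\sum_{n\in K}s_n\,e^{\ii\pi m\ip{n-n^0}z},\qquad
I_K:=\iint u\,\chi\,e^{\ii\pi kt}\,\Psi_K(z)\,dt\,dz .
\]
For $\xi=(k,mn)$ we have $\ip\xi y=kt+j+m\ip{n-n^0}z$. So for any partition of the indices, $|\Lambda_i(g-f)|\le\sum_K|I_K|$.

\paragraph{Dyadic decomposition.}
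One part is $\{n^0\}$. For each $r=1,2,4,\dots,m^2/2$, split the indices with $r\le\|n-n^0\|_\infty<2r$ according to the first coordinate $a$ with $|n_a-n^0_a|\ge r$, and the sign of $n_a-n_a^0$. This gives at most six boxes, with sides at most $4r$. For such a box $K$, let $\widetilde\Psi_K$ be obtained from $\Psi_K$ by dividing the $n$th term by $-\pi^2m^2(n_a-n_a^0)^2$, so that $\partial_{z_a}^2\widetilde\Psi_K=\Psi_K$. Both sums factor into three sums over intervals, and the weights $(n_a-n_a^0)^{-2}$ are monotone. Lemma~\ref{lem:rs} and summation by parts give
\begin{equation}\label{eq:box}
\|\Psi_K\|_\infty\le Cr^{3/2},\qquad\|\widetilde\Psi_K\|_\infty\le Cr^{3/2}/(mr)^2 .
\end{equation}
Fix a smooth $\psi:\R\to[0,1]$ which equals 1 on $[-1,1]$ and vanishes outside $[-2,2]$. For a width $T\in(0,1]$, write $I_K=I_K^{\mathrm{near}}+I_K^{\mathrm{far}}$ by inserting the factors $\psi(t/T)$ and $1-\psi(t/T)$.

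\paragraph{Far from the kink.}
Fix $z$. On each half-line, the function $t\mapsto\chi\cdot(1-\psi(t/T))$ is supported in $T\le|t|\le C_0$. It is bounded by $C$, and its first and second derivatives have $L^1$ norms at most $C$ and $C/T$. By (b), we may apply Lemma~\ref{lem:parts} with margin $T$ and $\Theta(t)=-e^{\ii\pi kt}/(\pi k)^2$. Integrating over $z$ then gives
\begin{equation}\label{eq:far}
|I_K^{\mathrm{far}}|\le C\delta\,\|\Psi_K\|_\infty/(k^2T).
\end{equation}

\paragraph{Near the kink.}
For a box $K$ as above, fix all the variables except $z_a$. By (a), we may apply Lemma~\ref{lem:parts} with margin 1, cutoff $\chi$ and $\Theta=\widetilde\Psi_K$. The remaining variables range over a set of measure at most $CT$, so
\begin{equation}\label{eq:near}
|I_K^{\mathrm{near}}|\le C\delta\,T\,\|\widetilde\Psi_K\|_\infty .
\end{equation}

\paragraph{Summing the scales.}
For a box at scale $r$, choose $T:=mr/k\le1$. By \eqref{eq:box}, both \eqref{eq:far} and \eqref{eq:near} are at most $C\delta\sqrt r/(mk)$. For $K=\{n^0\}$, choose $T:=1/k$. Then \eqref{eq:far} is at most $C\delta/k$, and trivially $|I_K^{\mathrm{near}}|\le C\delta T$. Altogether,
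\[
|\Lambda_i(g-f)|\le\frac{C\delta}k\Big(1+\sum_{r=1,2,4,\dots,m^2/2}\frac{\sqrt r}m\Big),
\]
and the geometric sum is bounded by an absolute constant.
\end{proof}

\begin{remark}[Dimension four]
For $d=4$, take $k$ a power of two, $\Xi=\{k\}\times\{0,\dots,k-1\}^2$, and twofold tensor products. The inherent Bellman error is again at most $k^{-3}$. The bounds in \eqref{eq:box} become $Cr$ and $C/r$, and with $T=r/k$ each scale contributes $C\delta/k$. So Theorem~\ref{thm:lb} holds for $d=4$ with the loss of a factor $\log(2/\ep)$.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:few}}

In this proof, constants may depend on $d$, $D$ and $A$. Let $k$ be large. Take $\Xi:=\{k\}\times\{0,\dots,k-1\}^{d-2}$ and $N:=2D$, and choose all signs independently and uniformly.

Each $\Psi_i$ is periodic and $Ck|\Xi|$-Lipschitz. Hoeffding's inequality and a union bound over a grid of $k^{O(1)}$ points show that, with probability tending to 1, all $\|\Psi_i\|_\infty\le C\sqrt{|\Xi|\log k}$. The condition on inner products in Lemma~\ref{lem:rank} also holds with probability tending to 1. By Lemma~\ref{lem:family}, the inherent Bellman error is then at most
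\begin{equation}\label{eq:few-ibe}
Ck^{-(d+2)/2}\sqrt{\log k}.
\end{equation}

It remains to verify \eqref{eq:stable}. Let $\mathcal G$ consist of the functions $V_Z$, where $Z$ has at most $A$ points, all in the unit ball. Fix $f,g\in\mathcal G$ and let $u(y):=(g-f)(y,1)$. On a line parallel to the first axis, $u$ has at most $2A$ affine pieces. So $u\chi$ has total variation at most $C\|g-f\|_{C^0}$ on that line, and
\[
\Big|\int u\,\chi\,e^{\ii\pi ky_1}\,dy_1\Big|\le C\|g-f\|_{C^0}/k .
\]
Periodize this integral in the other $d-2$ variables and apply Bessel's inequality. It follows that $\Lambda_i(g-f)=\sum_\xi s^i_\xi b_\xi$, with deterministic coefficients satisfying $\sum_\xi b_\xi^2\le C\|g-f\|_{C^0}^2/k^2$.

The class $\mathcal G$ has a $k^{-d-1}$-net of size $k^{O(1)}$ in the $C^0$ norm. Apply Hoeffding's inequality to every pair from the net, and extend to all of $\mathcal G$ by the trivial bound $|\Lambda_i(\cdot)|\le Ck^{d-2}\|\cdot\|_{C^0}$. With probability tending to 1, for all $i$ and all $f,g\in\mathcal G$,
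\[
|\Lambda_i(g-f)|\le\frac{C\sqrt{\log k}}k\,\|g-f\|_{C^0}+Ck^{-3}.
\]
If the points defining $g$ are not in the unit ball, apply this bound to $f$ and $g$ divided by $1+\|g-f\|_{C^0}$. The same inequality follows, with a larger $C$.

Fix signs with all of these properties. Since $\gamma=\Theta(k^{-2})$, Lemma~\ref{lem:rank} gives $\dist(M,M')\ge c/(k\sqrt{\log k})$ for large $k$. Finally, we can make \eqref{eq:few-ibe} at most $\ep$ with $k=\Theta\big((\ep^{-2}\log(1/\ep))^{1/(d+2)}\big)$. This proves the theorem.\qed

\appendix

\section{Detailed comparison to related work}\label{sec:related}

\paragraph{Linear Bellman completeness.}
Golowich and Moitra \cite{GM24a} show that low inherent Bellman error makes backups under Gaussian-perturbed linear policies \emph{approximately} linear. The residual $R_{x,a}$, and the bound on its smoothed gradient that Lemma~\ref{lem:deriv} extends to higher derivatives, appear in their proof. Theorem~\ref{thm:ub} puts the noise in the features, in place of the policy, and makes all greedy backups \emph{exactly} linear.

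Efficient online algorithms under completeness are given in \cite{GM24b,WSKS24,MRO26,LBC26}. Wu et al.\ \cite{WSKS24} handle positive error by an analysis specific to their algorithm. The discussion in \cite{LBC26} notes that its analysis relies on exact completeness. Corollary~\ref{cor:red} is a generic route to robustness, with a smaller tolerance than one would expect from a direct analysis. It does not apply to guarantees that require few actions or deterministic transitions, since the repair in part 1 preserves neither.

\paragraph{Stability and convex geometry.}
Our question is of the type studied by Hyers and Ulam \cite{HU52}. Definition~\ref{def:dist} is a one-step relaxation modeled on bisimulation metrics \cite{FPP04}. The operator \eqref{eq:smooth} is the standard regularization of support functions, and it is classical that a $C^2$ function on the sphere becomes a support function after adding a large constant; see \cite{Sch14} for both. Signed mixtures of triangles appear in \cite{Sch96}, and Radon inversion is used in a similar way for ReLU networks in \cite{OWSS20}.

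With two actions, the functions $F_{x,a}$ are support functions of zonoids. Stability estimates for recovering the generating measure of a zonoid have dimension-dependent exponents \cite{BL88,HS02}, which suggested Theorem~\ref{thm:few-inf}. Those estimates compare two mixtures of segments. In Theorem~\ref{thm:lb} the repair may use arbitrary convex bodies, which is what Lemma~\ref{lem:main} must handle.

\paragraph{Other tools.}
Lemma~\ref{lem:rs} is the Rudin--Shapiro construction \cite{Rud59}, with the linear modulations described in \cite{DJ99}. The rank bound in Lemma~\ref{lem:rank} is an elementary case of the principle that perturbed identity matrices have high rank \cite{Alo09}.

\section{Useful lemmas}

\subsection{Rudin--Shapiro signs}

\begin{lemma}\label{lem:rs}
For each $l\ge1$ there are $2^l$ pairwise orthogonal sign vectors $(s_n)_{0\le n<2^l}$, each satisfying $|\sum_{n\in I}s_ne^{\ii n\theta}|\le10\sqrt{|I|}$ for all intervals $I$ of indices and all $\theta\in\R$.
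\end{lemma}

\begin{proof}
Let $n_0,n_1,\dots$ be the binary digits of $n$. For $b\in\{0,1\}^l$ set $s_n:=(-1)^{\sum_an_an_{a+1}+\sum_ab_an_a}$. The product of two distinct such vectors is a nontrivial character of $\{0,1\}^l$, so they are orthogonal. For $r\ge1$ let $P_r^\pm:=\sum_{n<2^r}(\pm1)^{n_{r-1}}s_ne^{\ii n\theta}$, and let $P_0^\pm:=1$. Then
\[
P_{r+1}^\pm=P_r^+\pm(-1)^{b_r}e^{\ii2^r\theta}P_r^- ,
\]
so $|P_r^+|^2+|P_r^-|^2=2^{r+1}$ by the parallelogram law. The sum over a dyadic interval of length $2^r$ is a unimodular multiple of $P_r^+$ or $P_r^-$. Every interval is a disjoint union of dyadic intervals, with at most two of each length. The sum over $I$ is therefore at most $2\sqrt{2|I|}/(1-2^{-1/2})\le10\sqrt{|I|}$ in absolute value.
\end{proof}

\subsection{Integration by parts against a convex function}

\begin{lemma}\label{lem:parts}
Let $u$ be convex with $|u|\le\delta$ on $[a-T,b+T]$, where the margin $T$ is positive. Let the cutoff $\varphi\in C^2(\R)$ be supported in $[a,b]$. Then for every bounded $\Theta\in C^2(\R;\mathbb C)$,
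\[
\Big|\int u\,\varphi\,\Theta''\Big|\le\delta\,\|\Theta\|_\infty\Big(\frac{4\|\varphi\|_\infty+4\|\varphi'\|_1}T+\|\varphi''\|_1\Big).
\]
\end{lemma}

\begin{proof}
By convexity, the one-sided derivatives of $u$ on $[a,b]$ are at most $2\delta/T$ in absolute value. So $u''$ is a nonnegative measure of mass at most $4\delta/T$ there. Integrate by parts twice and use $(u\varphi)''=\varphi u''+2\varphi'u'+\varphi''u$.
\end{proof}

\end{document}
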